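# A Short Proof of Quadratic Convergence for the Mizuno–Todd–Ye Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye, Güler, Tapia and Zhang, and independently Mehrotra, proved that the Mizuno–Todd–Ye predictor-corrector algorithm for linear programming, started from a well-centered strictly feasible pair, has $O(\sqrt n L)$ iteration complexity and drives the duality gap to zero Q-quadratically. Neither nondegeneracy nor convergence of the iterates is assumed. We give a short, self-contained proof of this theorem. It rests on the fact that the vector from the iterate to any optimal pair solves the predictor system up to a quadratic residual. The proof uses no strictly complementary solution, no optimal partition and no least-squares subproblems.

## 1. Introduction

We study the pair of linear programs

$$
\text{(LP)}\quad \min\{c^Tx : Ax=b,\ x\ge 0\},\qquad
\text{(LD)}\quad \max\{b^Ty : A^Ty+s=c,\ s\ge 0\},
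$$

with $A\in\mathbb R^{m\times n}$. A pair $z=(x,s)$ is *feasible* if $x$ is feasible for (LP) and $(y,s)$ is feasible for (LD) for some $y$. It is *strictly feasible* if in addition $z>0$. The duality gap of a feasible pair is $x^Ts$, and we write $\mu=\mu(z)=x^Ts/n$. The *optimal* pairs are the feasible pairs with zero gap, that is, with $x_js_j=0$ for every $j$. A sequence of gaps $g^k\to0$ converges *Q-quadratically* if $g^{k+1}\le M(g^k)^2$ for some $M$ independent of $k$.

The predictor-corrector algorithm starts from a strictly feasible pair near the central path. Its convergence theory developed in three stages:

- Mizuno, Todd and Ye [6] proved $O(\sqrt nL)$ iteration complexity, where $L$ is the bit length of the data.
- Ye, Tapia and Zhang [15] proved superlinear convergence of the gap when the iterates converge, and quadratic convergence when the problem is nondegenerate.
- Ye, Güler, Tapia and Zhang [14] and Mehrotra [5] proved quadratic convergence with neither hypothesis. Ye and Anstreicher [13] extended this to monotone linear complementarity problems that have a strictly complementary solution.

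The difficulty in the last stage is to show that the predictor direction $d$ is $O(\mu)$. The proof in [14] splits the variables according to the optimal partition, which comes from the strict complementarity theorem [2]. It takes from Güler and Ye [3] the fact that the large variables stay bounded away from zero. It then estimates two blocks of $d$ by a projection formula and the other two by weighted least-squares problems. The textbook treatments [8, 10, 12] also go through the optimal partition.

Our proof treats all coordinates at once. Some optimal pair $z^*$ lies within $O(\mu)$ of the iterate $z$. The vector $z^*-z$ solves the predictor system with a residual of size $O(\mu^2)$, and solving that system magnifies a residual by at most $O(1/\mu)$. Hence $d=(z^*-z)+O(\mu)=O(\mu)$.

The ideas involved have precedents. The distance estimate is a case of Hoffman's error bound [4], which [14] uses only to draw consequences from the convergence of the gap. Comparing a step with the vector to a nearby solution is a familiar device for Newton-type methods; see Yamashita and Fukushima [11]. The closest work in approach is that of Tseng [9], who derives local superlinear convergence of primal-dual path-following methods from error bounds, without assuming isolated solutions. We have seen only the abstract of [9], so we cannot compare the two arguments in detail, and we claim no priority for the error-bound approach.

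Nesterov and Tunçel [7] also express the predicted point relative to an optimal solution and avoid separating large and small variables. They treat a different, dual algorithm and assume a sharp, hence unique, dual optimum. A comparison with an "ideal direction" appears in the complexity analysis of Allamigeon et al. [1]. What we offer is a complete elementary proof of the theorem of [14], in which a single estimate for the linear system yields the corrector analysis, the complexity bound and the quadratic rate.

Section 2 defines the algorithm and proves its standard properties. Section 3 bounds the predictor direction, Section 4 deduces the theorem, and Section 5 comments on the proof. No result from the works above is assumed.

## 2. The Predictor-Corrector Algorithm

Products of vectors such as $xs$ are componentwise, $e$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. We shall use the inequalities

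$$
\|uv\|\le\sum_j|u_jv_j|\le\tfrac12\|(u,v)\|^2. \tag{1}
$$

Let

$$
V=\{(u,v): Au=0,\ v\in\operatorname{range}(A^T)\}.
$$

This subspace has dimension $n$ and contains the difference of any two feasible pairs. Every $(u,v)\in V$ satisfies $u^Tv=0$.

At a strictly feasible pair $z=(x,s)$, search directions are obtained from the system

$$
su+xv=r,\qquad (u,v)\in V, \tag{2}
$$

for a suitable $r\in\mathbb R^n$. A solution of (2) satisfies

$$
(x+tu)(s+tv)=xs+tr+t^2uv\qquad\text{for all } t. \tag{3}
$$

**Lemma 2.1.** *Let $z=(x,s)$ be strictly feasible and let $\omega=\min_j x_js_j$. For every $r$, system (2) has a unique solution, and*

$$
\text{(a)}\quad \|uv\|\le\frac12\sum_j\frac{r_j^2}{x_js_j},
\qquad\qquad
\text{(b)}\quad \|(u,v)\|\le\frac{\|z\|\,\|r\|}{\omega}.
$$

*Proof.* Let $(u,v)$ be a solution. Square the $j$th equation of (2), divide by $x_js_j$, and sum over $j$. The cross terms add up to $2u^Tv=0$, so

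$$
\sum_j\Big(\frac{s_j}{x_j}u_j^2+\frac{x_j}{s_j}v_j^2\Big)=\sum_j\frac{r_j^2}{x_js_j}.
$$

The $j$th term on the left is at least $2|u_jv_j|$, which gives (a). The coefficients $s_j/x_j=x_js_j/x_j^2$ and $x_j/s_j=x_js_j/s_j^2$ are at least $\omega/\|z\|^2$, and the right side is at most $\|r\|^2/\omega$. This gives (b).

By (b), the linear map $(u,v)\mapsto su+xv$ from $V$ to $\mathbb R^n$ is injective. Since $\dim V=n$, it is bijective. ∎

Fix $0<\beta\le1/4$, and define the neighborhoods

$$
\mathcal N(\alpha)=\{z \text{ strictly feasible}: \|xs-\mu e\|\le\alpha\mu\}.
$$

On $\mathcal N(2\beta)$, and hence on $\mathcal N(\beta)$, we have

$$
x_js_j\ge(1-2\beta)\mu\ge\mu/2\qquad\text{for all } j. \tag{4}
$$

The *predictor direction* $d=(d_x,d_s)$ at $z$ is the solution of (2) with $r=-xs$. The *corrector direction* is the solution with $r=\mu e-xs$.

For $z\in\mathcal N(\beta)$, write $z(t)=(x(t),s(t))=z+td$. Identity (3) and the sum of its components give

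$$
x(t)s(t)=(1-t)xs+t^2d_xd_s,\qquad \mu(z(t))=(1-t)\mu. \tag{5}
$$

Call a step length $\theta\in(0,1]$ *admissible* if

$$
\|x(t)s(t)-(1-t)\mu e\|\le2\beta(1-t)\mu\qquad\text{for all } 0\le t\le\theta. \tag{6}
$$

**Algorithm (Mizuno–Todd–Ye).** Start from $z^0\in\mathcal N(\beta)$. For $k=0,1,\dots$:

1. Compute the predictor direction $d^k$ at $z^k$ and the largest admissible step length $\theta^k$. Set $\hat z^k=z^k+\theta^kd^k$.
2. If $\theta^k=1$, set $z^{k+1}=\hat z^k$ and stop. Otherwise, obtain $z^{k+1}$ by adding to $\hat z^k$ the corrector direction at $\hat z^k$.

The next two lemmas show that the algorithm is well defined. They are known from [6], with the explicit step length taken from [15].

**Lemma 2.2.** *Let $z\in\mathcal N(\beta)$, and put*

$$
\eta=\frac{\|d_xd_s\|}{\beta\mu},\qquad \bar\theta=\frac{2}{1+\sqrt{1+4\eta}},
$$

*so that $\eta\bar\theta^2=1-\bar\theta$. Then $\bar\theta$ is admissible. For any admissible $\theta$, the pair $z(\theta)$ lies in $\mathcal N(2\beta)$ if $\theta<1$ and is optimal if $\theta=1$.*

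*Proof.* By (5), the left side of (6) is at most $\beta\mu(1-t+\eta t^2)$. For $0\le t\le\bar\theta$ we have $\eta t^2\le1-t$, so $\bar\theta$ is admissible.

Now let $\theta$ be admissible. By (6), every product $x_j(t)s_j(t)$ is positive for $t\in[0,\theta]$ with $t<1$. By continuity, $z(t)>0$ for these $t$. If $\theta<1$, then (5) and (6) give $z(\theta)\in\mathcal N(2\beta)$. If $\theta=1$, then $z(1)\ge0$, and its gap is zero by (5). ∎

**Lemma 2.3.** *If $z\in\mathcal N(2\beta)$ has corrector direction $(u,v)$, then $z+(u,v)$ lies in $\mathcal N(\beta)$ and has the same gap as $z$.*

*Proof.* Here $r=\mu e-xs$ satisfies $e^Tr=0$ and $\|r\|\le2\beta\mu$. Lemma 2.1(a) and (4) give

$$
\|uv\|\le\|r\|^2/\mu\le4\beta^2\mu\le\beta\mu.
$$

By (3),

$$
(x+tu)(s+tv)-\mu e=-(1-t)r+t^2uv.
$$

The components on the right sum to zero, so the gap does not change. For $0\le t\le1$ the right side has norm at most $2\beta\mu<\mu$. Thus no product vanishes, and $z+t(u,v)$ stays positive. At $t=1$ the norm is at most $\beta\mu$. ∎

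Write $\mu^k,\eta^k,\bar\theta^k$ for the values of $\mu,\eta,\bar\theta$ at $z^k$. Until the algorithm stops, we have

$$
z^k\in\mathcal N(\beta),\qquad \mu^{k+1}=(1-\theta^k)\mu^k,\qquad \theta^k\ge\bar\theta^k. \tag{7}
$$

Lemma 2.1(a) with $r=-xs$ gives $\|d_xd_s\|\le n\mu/2$, so $\eta^k\le n/(2\beta)$. Since $\sqrt{1+4\eta}\le1+2\sqrt\eta$, it follows that

$$
\theta^k\ge\frac1{1+\sqrt{n/(2\beta)}}. \tag{8}
$$

In particular, $\mu^k$ either reaches zero or decreases to zero.

## 3. Technical Results

All iterates lie in the set

$$
P=\{z\text{ feasible}:\mu(z)\le\mu^0\}.
$$

We first prove the case of Hoffman's bound that we need, by a standard vertex argument.

**Lemma 3.1.** *There are constants $R$ and $K$ such that every $z\in P$ satisfies $\|z\|\le R$ and $\|z^*-z\|\le K\mu(z)$ for some optimal pair $z^*$.*

*Proof.* For feasible $z$ we have $(x-x^0)^T(s-s^0)=0$, that is,

$$
n\mu(z)=(s^0)^Tx+(x^0)^Ts-n\mu^0.
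$$

Thus $\mu$ is affine on the feasible set. Since $z^0>0$ and $z\ge0$, the same formula shows that $P$ is a bounded polyhedron. This gives $R$. Moreover, $P$ contains an optimal pair, because it is compact and $\inf_k\mu^k=0$.

Let $w_1,\dots,w_p$ be the vertices of $P$. Put $w_i^*=w_i$ if $\mu(w_i)=0$, and otherwise let $w_i^*$ be any optimal pair. As there are finitely many vertices, some $K$ satisfies $\|w_i^*-w_i\|\le K\mu(w_i)$ for all $i$.

Write $z\in P$ as a convex combination $\sum_i\lambda_iw_i$, and set $z^*=\sum_i\lambda_iw_i^*$. Because $\mu$ is affine, $z^*$ is optimal and

$$
\|z^*-z\|\le K\sum_i\lambda_i\mu(w_i)=K\mu(z).\qquad∎
$$

The next result is the heart of the proof.

**Theorem 3.1.** *At every $z\in P\cap\mathcal N(\beta)$, the predictor direction satisfies*

$$
\|d\|\le C\mu,\qquad\text{where } C=K+RK^2.
$$

*Proof.* Take $z^*$ from Lemma 3.1 and put $(u,v)=z^*-z\in V$. Optimality of $z^*$ means $(x+u)(s+v)=0$, or

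$$
su+xv=-xs-uv.
$$

Subtracting this from the predictor equation $sd_x+xd_s=-xs$ gives

$$
s(d_x-u)+x(d_s-v)=uv. \tag{9}
$$

So $d-(u,v)$ solves (2) with $r=uv$, and $\|uv\|\le K^2\mu^2/2$ by (1). Lemma 2.1(b) and (4) now yield

$$
\|d\|\le\|(u,v)\|+\|d-(u,v)\|\le K\mu+\frac{R\,K^2\mu^2/2}{\mu/2}=C\mu.\qquad∎
$$

## 4. Quadratic Convergence without the Optimal Partition

We can now prove Theorem 4.1 of [14]. Write $g^k=(x^k)^Ts^k=n\mu^k$. As usual, iteration complexity refers to the number of iterations needed, for fixed $\beta$, to reduce the gap from $2^{O(L)}$ to $2^{-O(L)}$.

**Theorem 4.1.** *Let $0<\beta\le1/4$, and run the algorithm from any $z^0\in\mathcal N(\beta)$. Put $M=C^2/(2\beta n)$, with $C$ as in Theorem 3.1. Then:*

*(i) For $0<\varepsilon<g^0$, a gap of at most $\varepsilon$ is reached within*

$$
\Big\lceil\big(1+\sqrt{n/(2\beta)}\,\big)\ln(g^0/\varepsilon)\Big\rceil
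$$

*iterations. Hence the iteration complexity is $O(\sqrt nL)$.*

*(ii) At every iteration, $1-\theta^k\le Mg^k$.*

*(iii) At every iteration, $g^{k+1}\le M(g^k)^2$. Thus the gap converges to zero Q-quadratically, unless the algorithm stops at an optimal pair.*

*Proof.* Part (i) follows from (7), (8) and the inequality $1-\theta\le\exp(-\theta)$.

For (ii), relations (7) and (1), Lemma 2.2 and Theorem 3.1 give

$$
1-\theta^k\le1-\bar\theta^k=\eta^k(\bar\theta^k)^2\le\eta^k
\le\frac{\|d^k\|^2}{2\beta\mu^k}\le\frac{C^2\mu^k}{2\beta}=Mg^k.
$$

Since $g^{k+1}=(1-\theta^k)g^k$, part (iii) follows from (i) and (ii). ∎

The only properties of $\theta^k$ that we have used are that it is admissible and at least $\bar\theta^k$. We therefore also recover Corollary 4.1 of [14].

**Corollary 4.1.** *Theorem 4.1 remains true if each $\theta^k$ is any admissible step length with $\theta^k\ge\bar\theta^k$. In particular, it holds for the explicit choice $\theta^k=\bar\theta^k$.*

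## 5. Summary and Concluding Remarks

Beyond the standard analysis of one iteration, quadratic convergence requires only Lemma 2.1(b), the vertex argument of Lemma 3.1 and the subtraction (9). These replace all of Section 3 of [14], together with the strict complementarity theorem and the Güler–Ye bounds on which that section relies. The only fact from polyhedral theory that we use is that a bounded polyhedron is the convex hull of its finitely many vertices.

The proof also explains why the two earlier hypotheses are unnecessary. Convergence of the iterates plays no role because $z^*$ is chosen afresh at each iteration. Nondegeneracy would keep the inverse of system (2) bounded, and (9) would then give the classical Newton estimate $\|z+d-z^*\|=O(\mu^2)$. Without it, Lemma 2.1(b) loses a factor $1/\mu$ and gives only $\|z+d-z^*\|=O(\mu)$. This weaker estimate suffices, because the step length is governed by the product $d_xd_s$, which is still $O(\mu^2)$.

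As in [14], the constant in the quadratic rate depends on the problem, and we make no claim that it is small.
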